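\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\gO}{\mathcal{O}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Conformal Prediction with Cellwise Outliers:\\ A Proof of Coverage by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction has a very short justification: sort the residuals, and note that the test point lands in a uniformly random position. This argument appears to be unavailable for \texttt{JDI-CP}, the method of Peng et al.\ (2025) for test features with cellwise outliers, because its residuals are compared in pairs and the comparisons may form cycles. Its $1-2\alpha$ coverage guarantee, like that of the Jackknife+, has instead been proved by double counting in a tournament. We show that sorting suffices after all. In a random list of the data with the fewest inversions, the test point has a uniform position. At least half of the points ahead of it cover its label, since otherwise moving it to the front would improve the list. The guarantee follows at once. We also examine the rounding of the lower quantile. With the upward rounding printed by Peng et al., the bound holds for i.i.d.\ data except for very small calibration sets, where we give counterexamples.
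\end{abstract}

\section{Introduction}\label{sec:intro}

A prediction is more useful when it comes with a reliable measure of its error. Conformal prediction (CP, \citealp{vovk2005}) turns any fitted model and labeled data $\{(X_i,Y_i)\}_{i=1}^n\subset\sR^d\times\sR$ into a prediction interval (PI) for a new label $Y_{n+1}$, provided that the new point is exchangeable with the old ones. This condition fails when individual entries of the test feature are corrupted. In the model of \emph{cellwise outliers} \citep{alqallaf2009} studied by \citet{peng2025}, one observes $\tilde X_{n+1}$ in place of $X_{n+1}$, where
\begin{equation}\label{eq:model}
\tilde X_{n+1,\ell}=
\begin{cases}
X_{n+1,\ell}, & \ell\in[d]\setminus\gO^*,\\
Z_{n+1,\ell}, & \ell\in\gO^*.
\end{cases}
\end{equation}
The set $\gO^*\subseteq[d]$ is unknown, and the distribution of $Z_{n+1}$ is unrestricted.

For this model, \citet{peng2025} introduced joint detection-imputation CP (\texttt{JDI-CP}). It pairs the test point with each calibration point, and imputes in both features every cell that is flagged in either. Their main result, Theorem~4.4, is that the resulting PI has coverage at least $1-2\alpha$. Since the residual of a point depends on its partner, there may be no ordering of the data that agrees with all comparisons. Their proof therefore follows \citet{barber2021} and bounds the number of ``strange'' points in a tournament.

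Our approach is to sort the data anyway, as well as the comparisons allow. An imperfect order of this kind treats all points symmetrically, so the rank of the test point is still uniform. A single move in the list shows that the imperfection costs at most a factor of two.

This paper makes two contributions: (1) a self-contained proof of the \texttt{JDI-CP} guarantee that needs no set of strange points, no double counting and no quadratic inequality, and that applies equally to the Jackknife+; (2) an analysis of the rounding of the lower quantile, on which the definition and the proof in \citet{peng2025} disagree.

\section{Related work}\label{sec:related}

\textbf{Predictive inference with masked features.}
The method, the assumptions and the theorem considered here are those of \citet{peng2025}. The identity between masks with which our proof begins is their Lemma~3.3, and we derive it again. \citet{zaffran2024} obtained a $1-2\alpha$ guarantee for a pairwise masking scheme with missing covariates.

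\medskip\noindent\textbf{Proofs of $1-2\alpha$ coverage.}
The tournament argument is due to \citet{barber2021} and rests on the count behind the theorem of \citet{landau1953}. A textbook treatment is given by \citet[Lemma~6.4]{angelopoulos2024}. \citet{bhattacharyya2026} extended the argument to approximations of full CP. \citet{gasparin2026} used counting to prove a stronger statement, a convex-order bound on the Jackknife+ comparison statistic, from which coverage follows. For sequentially trained models, \citet{cheng2026} reached a related bound by induction on the sample size. We keep two ingredients of \citet{barber2021}, the array of pairwise residuals and the elementary implication \eqref{eq:vote} below, and we replace the counting.

\medskip\noindent\textbf{Ranking from paired comparisons.}
Lists that contradict as few comparisons as possible go back to \citet{slater1961} and are known as \emph{median orders}. The observation that moving one item cannot improve such a list is standard in graph theory, where it is called the feedback property; see \citet{havet2000}. Our contribution is to use a random median order as the rank in a conformal argument. We are not aware of an earlier coverage proof that does so.

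\section{Problem setup}\label{sec:setup}

The points with indices $1,\ldots,n_0-1$ form the training set, and those with indices $n_0,\ldots,n$ form the calibration set. Let $N=n-n_0+2$ count the calibration points together with the test point. The model $\hat\mu:\sR^d\to\sR$ and the two procedures below are fitted on the training set. As in \citet{peng2025}, the training set and $\gO^*$ are held fixed; a random $\gO^*$ independent of the clean data is handled by conditioning. The $N$ clean points $\{(X_i,Y_i)\}_{i=n_0}^{n+1}$ are assumed to be exchangeable, which includes the i.i.d.\ case.

\subsection{Detection and imputation procedures}

A detection procedure maps a feature $x\in\sR^d$ to a set $\bD(x)\subseteq[d]$ of flagged cells. An imputation procedure maps $x$ and a mask $\gO\subseteq[d]$ to a vector $\bI(x,\gO)$, keeping the cells outside $\gO$ and computing the others from them. In particular, $\bI(x,\gO)$ does not depend on the masked cells of $x$. The two assumptions of \citet{peng2025} are as follows.

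\begin{assumption}[Sure detection]\label{as:sure}
Almost surely, $\gO^*\subseteq\bD(\tilde X_{n+1})$.
\end{assumption}

\begin{assumption}[Isolated detection]\label{as:iso}
For each $\ell\in[d]$, whether $\ell\in\bD(x)$ is determined by $x_\ell$.
\end{assumption}

\subsection{Joint detection-imputation}

Each calibration point $i=n_0,\ldots,n$ supplies a mask and a closed interval,
\[
M_i=\bD(X_i)\cup\bD(\tilde X_{n+1}),\qquad
J_i=\hat\mu\bigl(\bI(\tilde X_{n+1},M_i)\bigr)\pm\bigl|Y_i-\hat\mu\bigl(\bI(X_i,M_i)\bigr)\bigr|.
\]
For $1\le k\le N-1$, let $\hat C_k$ be the closed interval from the $k$th smallest left endpoint of the $J_i$ to their $k$th largest right endpoint, and let $\hat C_0=\sR$. A number lying in $k$ of the intervals is at least $k$ of the left endpoints and at most $k$ of the right endpoints, so
\begin{equation}\label{eq:vote}
y\text{ lies in at least $k$ of the }J_i\quad\Longrightarrow\quad y\in\hat C_k.
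\end{equation}
For $\alpha\in(0,1)$, the \texttt{JDI-CP} interval is
\begin{equation}\label{eq:jdi}
\hat C^{\rm JDI}(\tilde X_{n+1})=\hat C_{\lfloor\alpha N\rfloor}.
\end{equation}
Thus it runs from the $\lfloor\alpha N\rfloor$th smallest left endpoint to the $\lceil(1-\alpha)N\rceil$th smallest right endpoint. This is the Jackknife+ convention of \citet{barber2021}, and it is the one required by the proof in \citet{peng2025}. Their notation paragraph prints $\lceil\alpha N\rceil$ for the lower index; Section~\ref{sec:rounding} treats that version.

\section{Coverage by sorting}\label{sec:main}

This section states the guarantee, describes the proof, and compares it with the counting argument.

\begin{theorem}[\citealp{peng2025}, Theorem 4.4]\label{thm:main}
Under Assumptions \ref{as:sure} and \ref{as:iso}, we have $\sP\{Y_{n+1}\notin\hat C_k\}\le(2k-1)/N$ for $1\le k\le N-1$. Consequently, for every $\alpha\in(0,1)$,
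\[
\sP\bigl\{Y_{n+1}\in\hat C^{\rm JDI}(\tilde X_{n+1})\bigr\}\ge 1-2\alpha.
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It allows any model, any imputation rule, any outlier distribution, and ties among the residuals.

\subsection{The sorting argument}

Write $R_{ij}$ for the residual of the clean point $i$ under the mask that it shares with point $j$:
\begin{equation}\label{eq:R}
R_{ij}=\bigl|Y_i-\hat\mu\bigl(\bI(X_i,\ \bD(X_i)\cup\bD(X_j)\cup\gO^*)\bigr)\bigr|,\qquad i\ne j.
\end{equation}
We would like to list the $N$ points with larger residuals first. Accordingly, a pair is an \emph{inversion} of a list if $i$ precedes $j$ although $R_{ij}<R_{ji}$. The proof takes a random list with the fewest inversions and shows that the position $K$ of the test point satisfies
\begin{equation}\label{eq:key}
K\sim{\rm Uniform}\{1,\ldots,N\},\qquad \#\{i:Y_{n+1}\in J_i\}\ge\frac{K-1}{2}.
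\end{equation}
The list is used only in the analysis, and the algorithm never computes it.

If $R_{ij}$ does not depend on $j$, the list is the ordinary decreasing order and has no inversions. Then $(K-1)/2$ improves to $K-1$, and we recover the usual proof that split CP has coverage $1-\alpha$. If instead $R_{ij}$ is the residual of point $i$ under a model fitted symmetrically without points $i$ and $j$, the last two paragraphs of the proof give the Jackknife+ theorem of \citet{barber2021}.

\subsection{Comparison with the counting argument}

In its shortest form, the counting argument of Section~\ref{sec:related} runs as follows. One totals the wins of every point, where $i$ wins against $j$ if $R_{ij}>R_{ji}$, and forms the set $S$ of points with at least $(1-\alpha)N$ wins. Splitting these wins according to whether the opponent is in $S$ gives
\[
(1-\alpha)N\,|S|\le\frac{|S|(|S|-1)}{2}+|S|\,(N-|S|).
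\]
One solves this inequality for $|S|$, checks that miscoverage puts the test point in $S$, and uses exchangeability to get $\sP\{n+1\in S\}=\mathbb{E}|S|/N$.

Both proofs need the residuals \eqref{eq:R}, the implication \eqref{eq:vote} and one appeal to symmetry. The sorting proof drops the win totals, the set $S$, the double count, the inequality and the expectation. In their place it chooses a minimizer from a finite set and compares it with one other list. That comparison involves only pairs containing the test point, and it needs no calculation.

\section{Coverage analysis beyond downward rounding}\label{sec:rounding}

Let $\hat C^{\uparrow}$ be the interval \eqref{eq:jdi} with its lower index changed to $\lceil\alpha N\rceil$, as printed in \citet[Section~3]{peng2025}. Their proof (Appendix~C.4) uses that an uncovered label lies outside at least $(1-\alpha)N$ of the $J_i$. For $\hat C^{\uparrow}$, only $\lfloor(1-\alpha)N\rfloor$ is guaranteed, so that step is unjustified unless $\alpha N$ is an integer. The next theorem shows that the bound nevertheless holds in most cases. We take $\alpha<1/2$, since otherwise there is nothing to prove.

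\begin{theorem}\label{thm:up}
Under Assumptions \ref{as:sure} and \ref{as:iso}, we have $\sP\{Y_{n+1}\in\hat C^{\uparrow}\}\ge1-2\alpha$ if either\\
(1) $\lceil\alpha N\rceil-\alpha N\le1/2$, or\\
(2) the clean points are i.i.d.\ and $\alpha N\ge2$.
\end{theorem}

The proof is in Appendix~\ref{app:up}. Part (1) is immediate from Theorem~\ref{thm:main}. Part (2) goes beyond what the original proof establishes, and we obtain it by a separate argument that combines counting with independence. For i.i.d.\ data, the two parts cover all $\alpha N\in[1/2,1]\cup[3/2,\infty)$. At $\alpha=0.1$, this includes every calibration set with at least 14 points. Both remaining ranges contain counterexamples.

\begin{proposition}\label{prop:false}
There are i.i.d.\ data and procedures satisfying Assumptions \ref{as:sure} and \ref{as:iso} for which $\sP\{Y_{n+1}\in\hat C^{\uparrow}\}<1-2\alpha$, whenever $\alpha N<1/2$, and also when $N=3$ and $\alpha=0.35$.
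\end{proposition}

The examples are in Appendix~\ref{app:false}. A guarantee for all $N$ and $\alpha$ therefore has to be read with the convention \eqref{eq:jdi}, as in Theorem~\ref{thm:main}.

\section{Conclusion}

The coverage of \texttt{JDI-CP} follows from the rank argument of split CP, once sorting is understood as minimizing the number of inversions. When the comparisons come from a single score, every predecessor of the test point covers its label. In general at least half of them do, which accounts for the change from $1-\alpha$ to $1-2\alpha$.

\appendix
\numberwithin{equation}{section}

\section{Technical proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The features $\tilde X_{n+1}$ and $X_{n+1}$ agree outside $\gO^*$, so Assumptions \ref{as:sure} and \ref{as:iso} give $\bD(\tilde X_{n+1})=\bD(X_{n+1})\cup\gO^*$. Since imputation ignores masked cells, $\bI(\tilde X_{n+1},M_i)=\bI(X_{n+1},M_i)$. In the notation \eqref{eq:R}, therefore,
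\begin{equation}\label{eq:pair}
Y_{n+1}\notin J_i\quad\Longleftrightarrow\quad R_{i,n+1}<R_{n+1,i}.
\end{equation}

Among the lists of the $N$ points with the fewest inversions, choose one uniformly at random. This rule treats the points symmetrically and the points are exchangeable, so each is equally likely to occupy any given position. Hence the position $K$ of the test point is uniform on $\{1,\ldots,N\}$.

At most half of the $K-1$ predecessors of the test point form an inversion with it. Otherwise, moving the test point to the front, which reverses these $K-1$ pairs and no others, would remove more inversions than it creates. By \eqref{eq:pair}, $Y_{n+1}$ thus lies in at least $(K-1)/2$ of the $J_i$. If $K\ge2k$, it lies in at least $k$ of them, and so in $\hat C_k$ by \eqref{eq:vote}. Hence
\[
\sP\{Y_{n+1}\notin\hat C_k\}\le\sP\{K\le2k-1\}\le\frac{2k-1}{N}.
\]
Taking $k=\lfloor\alpha N\rfloor$ gives the second claim, which is trivial if $k=0$.
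\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}\label{app:up}

\begin{proof}
(1) Since $\hat C^{\uparrow}\supseteq\hat C_{\lceil\alpha N\rceil}$, Theorem~\ref{thm:main} bounds the miscoverage by $(2\lceil\alpha N\rceil-1)/N\le2\alpha$.

(2) Put $k=\lfloor\alpha N\rfloor\ge2$ and $m=N-1$. Then $m\ge2k$, because $\alpha<1/2$. Let
\[
H=\#\{i:Y_{n+1}\in J_i\},\qquad h_r=\sP\{H=r\},\qquad \pi=\sP\{H\le k\}.
\]
By \eqref{eq:vote}, the miscoverage of $\hat C^{\uparrow}$ is at most $\pi$, so it suffices to show that $\pi\le2k/N$.

We first bound $\mathbb{E}(c-H)_+$ for $c=2k+1$; this is the analogue of the convex-order bound of \citet[Theorem~2.4]{gasparin2026}. Let $H_j=\#\{i\ne j:R_{ij}\ge R_{ji}\}$. These variables have a common law, and $H_{n+1}=H$ by \eqref{eq:pair}. Suppose that exactly $s$ indices $j$ have $H_j<c$. Each pair of these indices contributes at least one to the sum of their $H_j$, so
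\[
\sum_j(c-H_j)_+\le cs-\binom s2=\sum_{r=0}^{s-1}(c-r)\le\frac{c(c+1)}2.
\]
Taking expectations yields
\begin{equation}\label{eq:hinge}
\mathbb{E}(2k+1-H)_+\le\frac{(k+1)(2k+1)}{N}.
\end{equation}

Given the clean test point, $H$ is binomial with $m$ trials, by \eqref{eq:pair} and independence. Its conditional probabilities $b_r$ satisfy
\[
b_{k-1}b_{k+1}=\frac{k}{k+1}\cdot\frac{m-k}{m-k+1}\,b_k^2\ge\frac49\,b_k^2.
\]
Hence $b_{k-1}+8b_{k+1}\ge2\sqrt{8b_{k-1}b_{k+1}}\ge3b_k$, and averaging gives $h_{k-1}+8h_{k+1}\ge3h_k$. Using also $\pi\ge h_{k-1}+h_k$ and $k\ge2$, we get
\begin{align*}
\mathbb{E}(2k+1-H)_+
&\ge(k+2)\pi-h_k+kh_{k+1}\\
&\ge\Bigl(k+\frac74\Bigr)\pi+\frac{h_{k-1}-3h_k+8h_{k+1}}4
\ge\Bigl(k+\frac74\Bigr)\pi.
\end{align*}
For $k\ge2$ we have $(k+1)(2k+1)\le2k(k+7/4)$, so \eqref{eq:hinge} implies $\pi\le2k/N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:false}}\label{app:false}

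\begin{proof}
In both examples, $\gO^*=\emptyset$ and $Y_i=-V_i$, where the $V_i$ are i.i.d.\ uniform on $(0,1)$ and independent of the features.

For $\alpha N<1/2$, take $\hat\mu\equiv0$ and flag no cells. Then $J_i=[-V_i,V_i]$, and the lower end of $\hat C^{\uparrow}$ is $-\max_{n_0\le i\le n}V_i$. The label falls below it with probability $1/N>2\alpha$.

For $N=3$ and $\alpha=0.35$, let the $T_i$ be i.i.d.\ uniform on $\{1,2,3\}$, and let $X_i=(e_{T_i},T_i)\in\sR^4$, where $e_1,e_2,e_3$ is the standard basis of $\sR^3$. Write $\sigma$ for the cycle $1\mapsto2\mapsto3\mapsto1$. Flag a cell $\ell\le3$ when $x_\ell>1/2$, never flag the fourth cell, and impute every masked cell by $-1$. Set $\hat\mu(x)=1$ if $x_4\in\{1,2,3\}$ and $x_{\sigma(x_4)}=-1$, and $\hat\mu(x)=0$ otherwise. Then $\bD(X_i)=\{T_i\}$ and
\[
R_{ij}=V_i+\mathbf 1\{T_j=\sigma(T_i)\}.
\]
By \eqref{eq:pair}, $Y_{n+1}\in J_i$ exactly when $T_{n+1}=\sigma(T_i)$, or when $T_{n+1}=T_i$ and $V_i\ge V_{n+1}$. Given the test point, this has probability $(2-V_{n+1})/3$, independently for the two calibration points.

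The lower end of $\hat C^{\uparrow}$ is the larger of the two left endpoints, since $\lceil\alpha N\rceil=2$. The label is negative and both right endpoints are positive. The label is therefore covered if and only if it lies in both intervals, which gives
\[
\sP\{Y_{n+1}\in\hat C^{\uparrow}\}=\int_0^1\Bigl(\frac{2-v}{3}\Bigr)^2dv=\frac7{27}<0.3=1-2\alpha.\qedhere
\]
\end{proof}

\end{document}
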